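# MULTIMODULAR TEAM PROBLEMS WITH MANY PLAYERS: THE COST OF DISCRETE ACTIONS WITH AND WITHOUT ENTANGLEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team problem with integer actions and a multimodular cost has a convex continuation to real actions. We determine by how much the optimal cost of the discrete problem can exceed that of its continuation. We consider static $N$-person teams with a finite state space and nonnegative costs whose multimodularity inequalities have total slack at most one. For ordinary strategies the worst-case gap is $N/24+O(1)$. If the players share an entangled quantum state, but still cannot communicate, it is $\Theta(\log^3N)$. The method identifies the least quadratic error of entangled rounding, within a factor 4, with a Dirichlet eigenvalue of the cube. For a specific load sharing problem with a fixed number $r\ge2$ of actions per player, we show that the optimal entangled cost is $\Theta(N^{1/r})$.

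**Key words.** team theory, multimodularity, rounding, entanglement, Dirichlet eigenvalue

**AMS subject classifications.** 93A14, 93E20, 81P40

## 1. Introduction

In 1962 Radner [12] developed the theory of teams with real actions and convex costs. For problems such as load balancing, where the actions are integers, de Waal and van Schuppen [15] proposed multimodularity as the substitute for convexity. The proposal rests on a theorem of Hajek [8], by which a multimodular function has a canonical convex continuation. Every multimodular team thus comes with a convex team that has the same information pattern. The optimality conditions in [15] concern two players. Here we ask how far apart the optimal costs of the discrete and the convex team can be when the number of players is large.

With one or two players there is no difference. With many players, each must round a real action without knowing what the others have observed, and the errors add up. Common randomness never lowers the optimal cost of a team. However, it does not produce all correlations that are compatible with the absence of communication (see Anantharam and Borkar [1] and Saldi and Yüksel [13]). Further correlations arise from local measurements on an entangled quantum state. They are useless to a convex team, by Jensen's inequality. We shall see that for multimodular teams they reduce the worst-case gap from linear to polylogarithmic.

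Advantages of entanglement in particular two-person problems were found by Deshpande and Kulkarni [5] for estimation and by Ferreira da Silva and Wehner [7] for routing. For many players, the closest work concerns the two-body Bell inequalities of Tura et al. [14]; see [4, 10] for later developments. Up to normalization and a constant shift of the target, one of these inequalities is the case $r=2$ of the load sharing problem in section 4. Its quantum value is known to leading order, and Fadel and Tura [6] obtain a correction of order $\sqrt N$ from a harmonic approximation. For general multimodular costs and information patterns, we know of no earlier bound on the entangled gap better than the linear one that follows from independent rounding.

We normalize a cost by the total slack in its multimodularity inequalities (Definition 2.1). For static teams with a finite state space the results are the following:

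- for nonnegative normalized costs and action sets $\mathbf Z$, the largest gap is $N/24+O(1)$ for ordinary strategies and $\Theta(\log^3N)$ for entangled strategies. The upper bound uses one state for all costs and information patterns. The lower bound holds for quantum systems of any dimension;
- for every positive semidefinite quadratic form, the least mean error with which entangled players can round independent uniform elements of $\{0,\frac12\}$ lies between $\lambda/4$ and $\lambda$, where $\lambda$ is an associated Dirichlet eigenvalue of the cube;
- for normalized costs that are a function of the total action plus functions of the individual actions, with action sets $\mathbf Z$, the entangled gap is at most $1/2$ for all $N$. For one such cost with $r\ge 2$ actions per player, the optimal entangled cost is $\Theta(N^{1/r})$ for every fixed $r$.

Several ingredients are borrowed. Adding private numbers as phases of a shared state is a device from quantum communication complexity [3]. The preservation of moments when a band-limited density is sampled, and the use of dither, belong to quantization theory [16]. Independent Haar coefficients give variance $O(\log^3N)$ for differentially private interval sums [17], and matching lower bounds for private counting were recently proved in [2, 9]. Those proofs, like ours, collect a contribution from every level of a tree. They rely on likelihood ratio bounds that an entangled strategy need not satisfy, and we do not use them.

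Section 2 contains the model and a reduction to rounding. The main theorem is proved in section 3, and section 4 treats load sharing. Three analytic estimates are proved in the appendix.

## 2. Team problems and their continuation

We first fix the notation for multimodular functions. Let $e_1,\dots,e_N$ be the unit vectors of $\mathbf Z^N$, put $e_0=e_{N+1}=0$, and let $v_l=e_l-e_{l+1}$ for $0\le l\le N$. An *interval* is a set $I=\{j+1,\dots,k\}$ with $0\le j<k\le N$. We write $1_I$ for its indicator vector and $z(I)=\sum_{i\in I}z_i$. For $f:\mathbf Z^N\to\mathbf R$ we put
$$\delta_If(z)=f(z+v_j)+f(z+v_k)-f(z)-f(z+v_j+v_k).$$

DEFINITION 2.1. *The function $f$ is* multimodular *if $\delta_If\ge0$ for every interval $I$. Its* total slack *is then*
$$\kappa(f)=\sum_I\ \sup_z\ \delta_If(z).$$

We have $v_j(I)=-1$, $v_k(I)=1$, and $v_l(I)=0$ for all other $l$. Hence, if $f(z)=\sum_I\phi_I(z(I))$, then $\delta_If$ is the second difference of $\phi_I$. In particular, for $x\in\mathbf R^N$ and $w_I\ge0$, the function
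$$q(z)=\frac12\sum_Iw_I\,\big(z(I)-x(I)\big)^2 \tag{2.1}$$
is multimodular, with $\delta_Iq=w_I$ and $\kappa(q)=\sum_Iw_I$. Thus $\kappa$ plays the role of a bound on second derivatives.

An *atom* is the convex hull of the points visited by a closed lattice walk that takes each of the steps $v_0,\dots,v_N$ once. We use the following theorem of Hajek [8]; see also [15, Appendix A]. The atoms triangulate $\mathbf R^N$, so each $f:\mathbf Z^N\to\mathbf R$ has a unique *continuation* $\bar f$ that is affine on every atom. If $f$ is multimodular, then $\bar f$ is convex.

The map $f\mapsto\bar f$ is linear and preserves nonnegativity. On the vertices of an atom, $z(I)$ takes two consecutive values. It therefore has variance at most $1/4$ under any distribution on these vertices, and for the function (2.1) this gives
$$0\le\bar q(x)\le\kappa(q)/8. \tag{2.2}$$

A *team problem* consists of a finite probability space $\Omega$, observation functions $h_i:\Omega\to Y_i$ for $i=1,\dots,N$, and costs $C(\cdot,\omega):\mathbf Z^N\to[0,\infty)$. It is *normalized* if each $C(\cdot,\omega)$ is multimodular with total slack at most 1. Some normalization is necessary, since the gap scales with the cost. We define
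$$J_c=\inf_{\gamma_i:Y_i\to\mathbf Z}E\,C(\gamma(h(\omega)),\omega),\qquad \bar J=\inf_{\gamma_i:Y_i\to\mathbf R}E\,\bar C(\gamma(h(\omega)),\omega).$$
Common randomness does not change $J_c$, since its value can be fixed favorably.

DEFINITION 2.2. *An* entangled strategy *consists of Hilbert spaces $\mathcal H_1,\dots,\mathcal H_N$, a unit vector $\psi\in\bigotimes_i\mathcal H_i$, and, for each $i$ and $y\in Y_i$, mutually orthogonal projections $\Pi_i(a|y)$, $a\in\mathbf Z$, that sum to the identity on $\mathcal H_i$. If the state $\omega$ gives the observations $y_1,\dots,y_N$, then the action vector $a$ is chosen with probability*
$$\big\|\big(\Pi_1(a_1|y_1)\otimes\dots\otimes\Pi_N(a_N|y_N)\big)\psi\big\|^2.$$
*We require the actions to have finite second moments. The infimum of the expected cost over entangled strategies is denoted by $J_e$.*

Mixed states and general measurements reduce to this form by purification and dilation. One-dimensional spaces give the ordinary strategies. The distribution of $a_i$ depends on $\omega$ only through $y_i$, so its mean is an admissible real strategy. For multimodular costs Jensen's inequality now gives
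$$\bar J\le J_e\le J_c.$$
We define $\Gamma_c(N)$ and $\Gamma_e(N)$ as the suprema of $J_c-\bar J$ and $J_e-\bar J$ over all normalized $N$-person problems.

For two players both gaps vanish. Given real actions $x_1,x_2$ and a common uniform variable $U$ on $[0,1)$, the vector $(\lfloor x_1+U\rfloor,-\lfloor-x_2+U\rfloor)$ has mean $x$ and ranges over vertices of one atom. Its expected cost is therefore $\bar C(x,\omega)$. This is the usual threshold rounding for $L^\natural$-convex functions (cf. Murota [11]). For more players we use the following lemma.

LEMMA 2.3. *Let $f\ge0$ be multimodular with $\kappa(f)<\infty$. Let $a$ be a random vector in $\mathbf Z^N$ with mean $x$ and finite second moments. If $\operatorname{Var}a(I)\le V$ for every $I$ with $\delta_If\not\equiv0$, then*
$$Ef(a)\le\bar f(x)+\tfrac12\kappa(f)V.$$

*Proof.* Define $q$ by (2.1) with $w_I=\sup_z\delta_If(z)$. Then $q-f$ is multimodular, so $\bar q-\bar f$ has an affine minorant $\ell$ that agrees with it at $x$. Since $f\le q-\ell$ on $\mathbf Z^N$,
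$$Ef(a)\le Eq(a)-\ell(x)=\tfrac12\sum_Iw_I\operatorname{Var}a(I)-\bar q(x)+\bar f(x).$$
The result follows from $\bar q(x)\ge0$. □

## 3. The gap for integer action spaces

In this section we characterize how accurately entangled players can round, and then apply the result to interval sums.

Let $K=(-\pi,\pi)^N$, and let $H_0^1(K)$ be the Sobolev space of functions with square integrable gradient that vanish on the boundary. We write $\partial_u$ for the derivative along $u\in\mathbf R^N$. For a real positive semidefinite matrix $Q$, put
$$\mathcal E_Q(\psi)=\int_K\sum_{j,k}Q_{jk}\,\partial_{e_j}\psi\ \overline{\partial_{e_k}\psi}\,d\theta,\qquad \lambda(Q)=\inf\{\mathcal E_Q(\psi):\psi\in H_0^1(K),\ \|\psi\|=1\}.$$
Here $\|\cdot\|$ is the $L^2$ norm. The infimum is the same for real and complex functions. For nonsingular $Q$ it is the first Dirichlet eigenvalue of $-\operatorname{div}(Q\nabla)$ on $K$.

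THEOREM 3.1.

1. *Let $\psi\in H_0^1(K)$ be real with $\|\psi\|=1$. Players who share the state $\psi$ have measurements, that of player $i$ depending only on a real number $x_i$, whose outcome $a\in\mathbf Z^N$ satisfies*
$$Ea=x,\qquad\operatorname{Var}(u\cdot a)=\|\partial_u\psi\|^2\qquad\text{for all }x,u\in\mathbf R^N.$$
2. *Let $y$ be uniform on $\{0,1\}^N$ and let player $i$ observe $y_i$. For every positive semidefinite $Q$,*
$$\tfrac14\lambda(Q)\ \le\ \inf E\,(a-y/2)^TQ\,(a-y/2)\ \le\ \lambda(Q),$$
*where the infimum is over all entangled strategies.*

*Proof.* Part 1. Take $\mathcal H_i=L^2(-\pi,\pi)$, so that $\bigotimes_i\mathcal H_i=L^2(K)$. Player $i$ measures in the orthonormal basis
$$(2\pi)^{-1/2}e^{\mathrm i(a_i-x_i)\theta_i},\qquad a_i\in\mathbf Z.$$
The outcome $a$ has probability $|\hat\psi(a-x)|^2$, where $\hat\psi(p)=(2\pi)^{-N/2}\int_K\psi e^{-\mathrm ip\cdot\theta}d\theta$. Since $\psi$ vanishes on the boundary, $\widehat{\partial_u\psi}(p)=\mathrm i(u\cdot p)\hat\psi(p)$ for every real vector $p$. Parseval's identity in the chosen basis gives
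$$E\big(u\cdot(a-x)\big)^2=\|\partial_u\psi\|^2,\qquad E\,u\cdot(a-x)=-\mathrm i\int_K\psi\,\partial_u\psi\,d\theta=0.$$

Part 2. The upper bound follows from part 1, because $Q$ is a sum of matrices $uu^T$. For the lower bound, take any entangled strategy, with state $\psi$. Every integer $m$ has a unique representation $m=2a-y$ with $a\in\mathbf Z$ and $y\in\{0,1\}$. Put $F_i(m)=\Pi_i(a|y)$. The projections with even $m$ sum to the identity, and so do those with odd $m$. Hence, with strong convergence,
$$\sum_{m\in\mathbf Z}(-1)^mF_i(m)=0. \tag{3.1}$$
For $m\in\mathbf Z^N$ define the vector
$$f(m)=2^{-N/2}\big(F_1(m_1)\otimes\dots\otimes F_N(m_N)\big)\psi .$$
Then $\|f(m)\|^2$ is the probability that $2a-y=m$. Let $\xi$ run through an orthonormal basis of the closed span of these vectors, and put
$$\Psi_\xi(\theta)=(2\pi)^{-N/2}\sum_m\langle f(m),\xi\rangle\,e^{\mathrm im\cdot\theta}.$$
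The actions have finite second moments, so $\Psi_\xi$ is a periodic $H^1$ function. Up to a constant factor, the Fourier coefficients of its trace on the faces $\theta_i=\pm\pi$ are the sums
$$\sum_{m_i}(-1)^{m_i}\langle f(m),\xi\rangle,$$
in which the other coordinates of $m$ are fixed. These sums converge absolutely by the Cauchy–Schwarz inequality, and they vanish by (3.1). Therefore $\Psi_\xi\in H_0^1(K)$, and Parseval's identity gives
$$E\,(2a-y)^TQ\,(2a-y)=\sum_\xi\mathcal E_Q(\Psi_\xi)\ge\lambda(Q)\sum_\xi\|\Psi_\xi\|^2=\lambda(Q).\qquad\square$$

By Lemma 2.3, the directions that matter for multimodular costs are the vectors $1_I$. The next lemma gives the estimates that we need for them.

LEMMA 3.2.

1. *If $N=2^n$, there is a real $\psi\in H_0^1(K)$ with $\|\psi\|=1$ and $\|\partial_{1_I}\psi\|^2\le(n+2)^3/8$ for every interval $I$.*
2. *Let $s_k=1_{\{1,\dots,k\}}$ and $Q_N=N^{-1}\sum_{k=1}^Ns_ks_k^T$. For every $N$,*
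$$\lambda(Q_N)\ge\frac{\lfloor\log_4N\rfloor^3}{6\cdot10^5}.$$

*Proof.* These are Lemmas A.1 and A.2 of the appendix. □

We can now prove the main theorem.

THEOREM 3.3. *For every $N$, the largest gaps over normalized $N$-person team problems satisfy*
$$\frac{N-3}{24}\le\Gamma_c(N)\le\frac{N+2}{24} \tag{3.2}$$
*and*
$$\frac{\lfloor\log_4N\rfloor^3}{5\cdot10^6}-\frac18\ \le\ \Gamma_e(N)\ \le\ \frac{(\lceil\log_2N\rceil+2)^3}{16}. \tag{3.3}$$
*The upper bound in (3.3) holds with a shared state that depends only on $N$.*

*Proof.* We start with the upper bounds. Fix a real strategy and a state $\omega$. Let $x$ be the resulting action vector, so that player $i$ knows $x_i$.

For (3.2), let the players share independent uniform variables $U_0,\dots,U_N$ on $[0,1)$. Let $a_i$ and $W_i$ be the integer and fractional parts of $x_i+U_i-U_{i-1}+\frac12$. For $I=\{j+1,\dots,k\}$,
$$a(I)-x(I)=U_k-U_j+\sum_{i\in I}\big(\tfrac12-W_i\big).$$
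The variable $W_i$ is uniform given all $U_l$ with $l\ne i$, and also given all $U_l$ with $l\ne i-1$. The variables on the right are therefore pairwise independent, so $Ea=x$ and $\operatorname{Var}a(I)=(|I|+2)/12$.

For (3.3), let $n=\lceil\log_2N\rceil$ and use the state of Lemma 3.2 in $2^n$ variables. Any surplus tensor factors are given to player 1 and left unmeasured. By Theorem 3.1, $Ea=x$ and $\operatorname{Var}a(I)\le(n+2)^3/8$.

In both cases we apply Lemma 2.3, average over $\omega$, and take the infimum over real strategies. This proves the upper bounds.

For the lower bound in (3.2), let $x_1,\dots,x_N$ be independent and uniform on $\{0,1/m,\dots,(m-1)/m\}$. Player $i$ observes $x_i$, and the cost is
$$C(a,x)=\frac12\Big(\sum_{i=1}^N(a_i-x_i)\Big)^2. \tag{3.4}$$
This problem is normalized, and $\bar J\le1/8$ by (2.2). Under an ordinary strategy the errors $a_i-x_i$ are independent, and each is uniform on $m$ distinct multiples of $1/m$. The variance of such a variable is smallest when the multiples are consecutive, in which case it is $(1-m^{-2})/12$. Hence $J_c\ge N(1-m^{-2})/24$. Now let $m\to\infty$.

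For the lower bound in (3.3), let the players observe independent fair bits $y_i$, and take
$$C(a,y)=\frac1{2N}\sum_{k=1}^N\Big(\sum_{i\le k}(a_i-y_i/2)\Big)^2=\tfrac12(a-y/2)^TQ_N(a-y/2). \tag{3.5}$$
Again the problem is normalized and $\bar J\le1/8$. Theorem 3.1 gives $J_e\ge\lambda(Q_N)/8$, and Lemma 3.2 completes the proof. □

The cost (3.5) is a decentralized version of splitting an arrival stream, the subject of [8]. Player $i$ sees only whether a job arrives in slot $i$, and every cumulative allocation should be half the cumulative number of arrivals. Ordinary strategies pay at least $(N+1)/64$, because their errors are independent with variance at least $1/16$. The optimal entangled cost is of order $\log^3N$. The moment condition in Definition 2.2 is no restriction here, since it follows from finiteness of the cost.

The number of players can be replaced by the range of the interaction. Suppose that a normalized cost has $\delta_IC\equiv0$ whenever $|I|>L$. Use independent states on consecutive groups of at most $L$ players, all but the last of size exactly $L$. Each relevant interval meets at most two groups, so $J_e-\bar J\le(\lceil\log_2L\rceil+2)^3/8$ for all $N$.

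## 4. A class of load sharing problems

We next consider players who interact only through their total load. The cost (3.4) shows that the gap for ordinary strategies is still linear in $N$. The entangled gap is bounded.

THEOREM 4.1. *If a normalized team problem with action sets $\mathbf Z$ has a cost of the form $\phi(a_1+\dots+a_N,\omega)+\sum_i\phi_i(a_i,\omega)$, then $J_e\le\bar J+1/2$.*

*Proof.* Define
$$g(t)=\sqrt{2/\pi}\,\cos t\quad\text{for }|t|\le\pi/2,\qquad g(t)=0\quad\text{otherwise}, \tag{4.1}$$
so that $\|g\|=\|g'\|=1$. Put $\Phi(t,\theta)=g(t)\prod_ig(\theta_i-t)$ and $\psi(\theta)=\|\Phi(\cdot,\theta)\|_{L^2(\mathbf R)}$. The function $\psi$ is Lipschitz, vanishes outside $K$, and has norm 1. For $s\in\mathbf R$ and $u\in\mathbf R^N$, the triangle inequality gives
$$|\psi(\theta+\varepsilon u)-\psi(\theta)|\le\|\Phi(\cdot+\varepsilon s,\theta+\varepsilon u)-\Phi(\cdot,\theta)\|_{L^2(\mathbf R)}.$$
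Hence $\|\partial_u\psi\|\le\|\partial_{(s,u)}\Phi\|$. The right side equals 1 for $s=0$, $u=e_i$, and also for $s=1$, $u=(1,\dots,1)$. By Theorem 3.1, each action and the total action have variance at most 1. Now apply Lemma 2.3. □

This strategy uses arbitrarily large actions, though with small probability. To see the effect of bounded action sets, fix $r\ge2$ and restrict every player to $\{0,\dots,r-1\}$. The players observe independent fair signs $y_i$, and the cost is (3.4) with
$$x_i=\frac{r-1}2-\frac{y_i}4. \tag{4.2}$$
The real actions $x_i$ lie in $[0,r-1]$, and by (2.2) their continued cost is at most $1/8$.

THEOREM 4.2. *For the problem (3.4), (4.2) with action sets $\{0,\dots,r-1\}$, $r\ge2$, there are positive constants $c_r,C_r$ such that for all $N$,*
$$\frac N{32}\le J_c\le\frac N{32}+\frac18,\qquad c_rN^{1/r}\le J_e\le C_rN^{1/r}.$$

*Proof.* Let $W=E\big(\sum_i(a_i-x_i)\big)^2$ be twice the expected cost. Below, $c$ and $C$ denote positive constants that depend only on $r$.

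Under an ordinary strategy the errors are independent, and each takes two equally likely values at distance at least $1/2$. Thus $W\ge N/16$. Constant actions whose sum is within $1/2$ of $N(r-1)/2$ give $W\le N/16+1/4$. This proves the statement on $J_c$.

When $y_i=\pm1$, the error $a_i-x_i$ lies in
$$S_\pm=\Big\{a-\frac{r-1}2\pm\frac14:\ a=0,\dots,r-1\Big\}. \tag{4.3}$$
An entangled strategy is therefore given by a state $\psi$ and self-adjoint operators $X_i^\pm$ on $\mathcal H_i$ with spectra in $S_\pm$. Write $X_i^\pm=M_i\pm D_i$, and put $H=\sum_iM_i$ and $G=\sum_iD_i^2$. Averaging over the signs gives
$$W=E\Big\|\sum_i(M_i+y_iD_i)\psi\Big\|^2=\|H\psi\|^2+\langle G\psi,\psi\rangle. \tag{4.4}$$

*Upper bound.* Let $k$ be binomial with parameters $2r-1$ and $1/2$. The variable $k/2-(2r-1)/4$ ranges over $S_-$ for even $k$ and over $S_+$ for odd $k$. Let $\mu_\pm$ be its conditional distributions on these sets. Since
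$$\sum_k(-1)^k\binom{2r-1}kk^j=0\qquad(0\le j\le2r-2),$$
the measures $\mu_+$ and $\mu_-$ have the same moments up to order $2r-2$. They thus define the same inner product on the polynomials in $t$ of degree at most $r-1$.

Give each player this space of polynomials, which is identified with both $L^2(\mu_+)$ and $L^2(\mu_-)$. Let $X^\pm=M\pm D$ be multiplication by $t$ in $L^2(\mu_\pm)$. On polynomials of degree at most $r-2$, both operators are ordinary multiplication by $t$. If $\zeta$ denotes the constant polynomial 1, it follows that
$$DM^j\zeta=0\qquad(0\le j\le r-2). \tag{4.5}$$
Since $M\zeta=t$, the spectral distribution of $M$ in the state $\zeta$ has mean zero and variance $\sigma^2=(2r-1)/16$. Let $Z_N$ be a sum of $N$ independent variables with this distribution.

Put $\tau=N^{-1/(2r)}$ and take $\psi=\varphi/\|\varphi\|$, where $\varphi=e^{-\tau^2H^2/2}\zeta^{\otimes N}$. By the spectral theorem,
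$$\|\varphi\|^2=E\,e^{-\tau^2Z_N^2},\qquad\|H\varphi\|^2=E\,Z_N^2e^{-\tau^2Z_N^2},$$
$$\|D_i\varphi\|^2=E\,\big\|De^{-\tau^2(Z_{N-1}+M)^2/2}\zeta\big\|^2.$$
For real $z$ and $|t|\le r$, the function $t\mapsto e^{-\tau^2(z+t)^2/2}$ differs from its Taylor polynomial of degree $r-2$ at $t=0$ by at most $C\tau^{r-1}e^{-\tau^2z^2/4}$. We have $\|M\|,\|D\|\le r$, and the Taylor polynomial contributes nothing by (4.5). Hence
$$\|D_i\varphi\|^2\le C\tau^{2r-2}\,E\,e^{-\tau^2Z_{N-1}^2/2}.$$

By the Berry–Esseen theorem, the distribution function of $Z_N/(\sigma\sqrt N)$ is uniformly within $O(N^{-1/2})$ of the standard normal one. Moreover, $\tau\to0$ and $\tau\sqrt N\to\infty$. For each fixed smooth, rapidly decreasing function $\rho$, integration by parts therefore gives
$$E\rho(\tau Z_N)=\frac{\int\rho+o(1)}{\tau\sigma\sqrt{2\pi N}},$$
and the same holds for $Z_{N-1}$. Substitution in (4.4) yields
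$$W\le C\big(\tau^{-2}+N\tau^{2r-2}\big)=2CN^{1/r}$$
for large $N$. Increasing $C$ covers the remaining $N$.

*Lower bound.* Take any entangled strategy. The sum $\sum_ix_i$ is equally likely to lie in each of two residue classes modulo 1 that differ by $1/2$. Thus $W\ge1/16$, and it suffices to consider large $N$.

For $\tau>0$ put $T_i=(e^{-\tau^2D_i^2}e^{\mathrm i\tau M_i})^r$. Then
$$T_1\otimes\dots\otimes T_N=(e^{-\tau^2G}e^{\mathrm i\tau H})^r.$$
We have $|1-e^{\mathrm is}|\le|s|$, and $(1-e^{-s})^2\le s$ for $s\ge0$. By (4.4), each of the contractions $e^{\mathrm i\tau H}$ and $e^{-\tau^2G}$ therefore moves $\psi$ by at most $\tau\sqrt W$. The whole product moves $\psi$ by at most $2r\tau\sqrt W$.

Lemma A.3 gives a constant $\tau_0>0$, depending only on $r$, such that $\|T_i\|^2\le1-c\tau^{2r}$ for $\tau\le\tau_0$. With $\tau=\min\{\tau_0,1/(4r\sqrt W)\}$ we obtain
$$\tfrac14\le\prod_i\|T_i\|^2\le\exp(-cN\tau^{2r}).$$
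Hence $\tau\le CN^{-1/(2r)}$. For large $N$ this forces $\tau=1/(4r\sqrt W)$, and so $W\ge cN^{1/r}$. □

## 5. Conclusions

For two players a multimodular team has the same optimal cost as its convex continuation. For $N$ players and normalized costs, the worst-case difference is linear in $N$ with ordinary strategies and of order $\log^3N$ with entangled strategies. The latter bound is achieved by solving the convex problem and then rounding with a state that does not depend on the problem. In the load sharing example, each additional action improves the exponent of the entangled cost, while it is of no use to ordinary strategies beyond a bounded amount.

The constants in (3.3) are far apart, and we have not determined whether $\Gamma_e(N)/\log^3N$ converges. Our lower bounds for entangled strategies use the Hilbert space structure. We do not know whether arbitrary nonsignalling correlations, as in [1], allow a gap of smaller order.

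## Appendix A. Dirichlet forms and a contraction estimate

The first two lemmas prove Lemma 3.2. The third is used in Theorem 4.2.

LEMMA A.1. *If $N=2^n$, there is a real $\psi\in H_0^1(K)$ with $\|\psi\|=1$ and $\|\partial_{1_I}\psi\|^2\le(n+2)^3/8$ for all intervals $I$.*

*Proof.* For each dyadic block $B\subseteq\{1,\dots,N\}$ with $|B|\ge2$, let $\eta_B$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Together with $\eta_0=(1,\dots,1)$, these vectors form an orthogonal basis. Write $\theta=t_0\eta_0+\sum_Bt_B\eta_B$. With $g$ as in (4.1), let $\psi$ be the normalized product of the factors $g((n+1)t/2)$, where $t$ runs through the coordinates $t_0$ and $t_B$.

Where $\psi\ne0$, every coordinate has absolute value less than $\pi/(n+1)$. Each $\theta_i$ is a signed sum of $n+1$ coordinates, so $\psi$ vanishes outside $K$. Being Lipschitz, it lies in $H_0^1(K)$. Its derivatives along the basis vectors have norm $(n+1)/2$, and they are mutually orthogonal because $\int gg'=0$.

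Expand $1_I=\alpha_0\eta_0+\sum_B\alpha_B\eta_B$. Then $|\alpha_0|\le1$ and $|\alpha_B|=|\eta_B(I)|/|B|\le1/2$. The coefficient $\alpha_B$ vanishes unless $B$ meets both $I$ and its complement, which happens for at most two blocks of each size. Hence
$$\|\partial_{1_I}\psi\|^2\le\frac{(n+1)^2}4\Big(1+\frac n2\Big)\le\frac{(n+2)^3}8.\qquad\square$$

In this construction the scales divide the width of the cube among themselves. The next proof shows that some such division is unavoidable.

LEMMA A.2. *With $n=\lfloor\log_4N\rfloor$ we have $\lambda(Q_N)\ge n^3/(6\cdot10^5)$.*

*Proof.* We may assume $n\ge1$. By density it suffices to bound $\mathcal E_{Q_N}(\psi)$ for smooth real $\psi$ with compact support in $K$ and norm 1.

Put $L=4^n$ and split $\{1,\dots,L\}$ repeatedly into quarters. Let $B$ run through the resulting blocks of size at least 4, including the whole set. Denote the quarters of $B$, from left to right, by $B_1,\dots,B_4$. Put $\mu_B=|B|/L$, so that $\sum_B\mu_B=n$. We proceed in three steps.

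1\. Define
$$u_B=\frac4{|B|}\Big(\sum_{k\in B_3}s_k-\sum_{k\in B_1}s_k\Big).$$
This vector equals 1 on $B_2$ and 0 on $B_4$. The vectors $1_{B_3}-1_{B_1}$ are mutually orthogonal, since each sums to zero, is supported in $B$, and is constant on the quarters of $B$. Their squared norms are $|B|/2$. Bessel's inequality, applied to the vector $(\partial_{s_k}\psi(\theta))_k$, gives
$$\sum_k(\partial_{s_k}\psi)^2\ge\sum_B\frac{|B|}8(\partial_{u_B}\psi)^2.$$
Integrating and using $L\ge N/4$, we obtain
$$\mathcal E_{Q_N}(\psi)\ge\frac1{32}\sum_B\mu_B\|\partial_{u_B}\psi\|^2. \tag{A.1}$$

2\. For a set $A$ of indices let $\theta_A^*=\max_{i\in A}\theta_i$, and put $F_B(\theta)=\theta^*_{B_2}-\theta^*_{B_4}$. Then
$$\tfrac14|F_B|\le\theta_B^*-\tfrac14\sum_{j=1}^4\theta^*_{B_j}.$$
Multiply by $\mu_B$ and sum over $B$. The right side telescopes to $\max_{i\le L}\theta_i-L^{-1}\sum_{i\le L}\theta_i$, which is at most $2\pi$ on $K$. The numbers $m_B=\int|F_B|\psi^2$ therefore satisfy
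$$\sum_B\mu_Bm_B\le8\pi. \tag{A.2}$$
They are positive, since $F_B\ne0$ almost everywhere.

3\. By the values of $u_B$ on $B_2$ and $B_4$, we have $F_B(\theta+tu_B)=F_B(\theta)+t$. For $R>0$ let $\tilde F=\max\{-R,\min\{F_B,R\}\}$. This function is Lipschitz, $\tilde F^2\le R|F_B|$, and $\partial_{u_B}\tilde F$ is almost everywhere the indicator of $\{|F_B|<R\}$. Markov's inequality, integration by parts, and the Cauchy–Schwarz inequality give
$$1-\frac{m_B}R\le\int_{|F_B|<R}\psi^2=-2\int\tilde F\,\psi\,\partial_{u_B}\psi\le2\sqrt{Rm_B}\,\|\partial_{u_B}\psi\|.$$
The choice $R=3m_B$ yields $\|\partial_{u_B}\psi\|^2\ge1/(27m_B^2)$.

Finally, (A.2) and Jensen's inequality with weights $\mu_B/n$ give $\sum_B\mu_Bm_B^{-2}\ge n^3/(64\pi^2)$. By (A.1),
$$\mathcal E_{Q_N}(\psi)\ge\frac{n^3}{32\cdot27\cdot64\,\pi^2}\ge\frac{n^3}{6\cdot10^5}.\qquad\square$$

LEMMA A.3. *For each $r\ge2$ there are $c,\tau_0>0$ with the following property. If $X^\pm=M\pm D$ are self-adjoint operators on a Hilbert space, with spectra in the sets $S_\pm$ of (4.3), then*
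$$\big\|(e^{-\tau^2D^2}e^{\mathrm i\tau M})^r\big\|^2\le1-c\tau^{2r}\qquad(0<\tau\le\tau_0).$$

*Proof.* The operators $X^\pm$, $M$, and $D$ have norm at most $r$. All constants below depend only on $r$, and $\varphi$ is an arbitrary unit vector.

Let $p_\pm$ be the monic polynomial of degree $r$ with root set $S_\pm$, so that $p_\pm(X^\pm)=0$. The identity
$$(X^\pm)^k-M^k=\pm\sum_{j<k}(X^\pm)^{k-1-j}DM^j$$
shows that $\|p_\pm(M)\varphi\|\le C\max_{0\le j<r}\|DM^j\varphi\|$. The sets $S_+$ and $S_-$ are disjoint, so $p_+^2+p_-^2$ has a positive minimum on $\mathbf R$. Consequently
$$\max_{0\le j<r}\|DM^j\varphi\|\ge c. \tag{A.3}$$

Let $U=e^{\mathrm i\tau M}$. The operator $(U-1)/(\mathrm i\tau)$ is within $C\tau$ of $M$ in norm. For a sufficiently small $\tau_0\le1$ and all $\tau\le\tau_0$, it can therefore replace $M$ in (A.3), with a smaller constant. Expanding its powers gives $\max_{0\le k<r}\|DU^k\varphi\|\ge c\tau^{r-1}$. Applied to $U\varphi$, this reads
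$$\max_{1\le k\le r}\|DU^k\varphi\|\ge c\tau^{r-1}. \tag{A.4}$$

Now let $R=e^{-\tau^2D^2}$, $\varphi_0=\varphi$, and $\varphi_k=RU\varphi_{k-1}$. Define $\varepsilon\ge0$ by
$$\varepsilon^2=1-\|\varphi_r\|^2=\sum_{k=1}^r\big\langle(1-R^2)U\varphi_{k-1},U\varphi_{k-1}\big\rangle.$$
The operator inequalities $(1-R)^2\le1-R^2$ and $c\tau^2D^2\le1-R^2$ imply
$$\|\varphi_k-U\varphi_{k-1}\|\le\varepsilon,\qquad\|DU\varphi_{k-1}\|\le C\varepsilon/\tau.$$
The first bound gives $\|U\varphi_{k-1}-U^k\varphi\|\le r\varepsilon$. With the second, it gives $\|DU^k\varphi\|\le C\varepsilon/\tau$ for $1\le k\le r$. Comparison with (A.4) yields $\varepsilon\ge c\tau^r$, which is the assertion. □
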